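# Practical Asymptotic Stability from the Expected Return: Joint Limits, Discontinuous Optima, and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Closed-Loop Stability, Practical Asymptotic Stability, Discounted Optimal Control, Quantized Feedback, Reinforcement Learning.

## Summary

Reinforcement learning (RL) maximizes a return averaged over initial states, whereas stability concerns every initial state. De Priester & Sanfelice (2026) connected the two for deterministic systems. Their theorem requires a compact class of continuous policies that contains a pointwise optimal one. Its ultimate bound has no rate, and is shown to vanish when the optimality gap $\delta$ is sent to zero before the discount factor $\gamma$ is sent to one.

We show that the order of the limits is irrelevant, also for stochastic systems. If the policy reads the state through a quantizer, all assumptions on the policy class can be dropped. For Lipschitz closed loops with power-law costs, we find the exact worst-case order of the ultimate bound.

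## Contribution(s)

1. We obtain the ultimate bound $\nu(1-\gamma+\delta)$, with $\nu$ of class $\mathcal K$, without altering the policy. For stochastic dynamics the bound holds in expectation.
   **Context:** Theorem 4.5 of de Priester & Sanfelice (2026) gives an iterated limit. Its authors conjecture a stochastic version.
2. We prove that every measurable policy with a small gap is practically stabilizing from all initial states once it is composed with a model-free state quantizer.
   **Context:** This covers discontinuous optimal policies and topological obstructions, which the same paper leaves open. Postoyan et al. (2017) and Moldenhauer et al. (2025) allow discontinuous policies, but assume near-optimality at each state.
3. For Lipschitz closed loops in dimension $d$, with stage cost at least $\omega^a$ and optimal cost $O(\omega^b)$, where $\omega$ measures the deviation from the target, we prove an ultimate bound of order
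$$\delta^{1/(a+d)}\ \text{ if } b=a,\qquad \Big(1-\gamma+\tfrac1{\log(1/\delta)}\Big)^{\frac{b}{a(a-b)}}\ \text{ if } b<a,$$
   and we give matching lower bounds. The first case requires $\gamma$ to exceed a fixed threshold.
   **Context:** We know of no earlier sharp bounds in terms of the averaged gap.

## Abstract

We study feedback laws whose discounted return, averaged over initial states, is within $\delta$ of optimal. Under detectability and cost controllability, such laws from a compact class are uniformly practically asymptotically stabilizing, and the ultimate bound vanishes jointly as $(\gamma,\delta)\to(1,0)$. For arbitrary measurable laws this is false, but a quantized state measurement restores it, even when no continuous law is stabilizing. Both results extend to stochastic dynamics. For Lipschitz closed loops with power-law costs, the sharp dependence on $\delta$ is polynomial when the optimal cost is comparable to the state penalty, and logarithmic otherwise.

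## 1 Introduction

A policy trained by RL is scored by its expected return. This score barely registers what happens on a small set of initial states, and such a set can contain an equilibrium far from the target. Whether a good score certifies closed-loop stability is therefore a question about converting an average into a worst case.

Stability under *statewise* near-optimality is well understood. Building on Grimm et al. (2005), Postoyan et al. (2017) proved semiglobal practical stability for discounted optimal and near-optimal control. Granzotto et al. (2026) treat value iteration with a statewise stopping criterion. Moldenhauer et al. (2025) prove recurrence for stochastic systems whose inputs nearly solve the Bellman equation at each state. Averaged errors behave differently: Nakamura-Zimmerer et al. (2021) observed that networks with high test accuracy can fail to stabilize.

The closest work is de Priester & Sanfelice (2026), abbreviated dPS below. They consider deterministic dynamics and a compact class $\mathbb K$ of continuous laws. The class must contain a stabilizing baseline (their Assumption 3.6) and, for each $\gamma$, a law that is best in $\mathbb K$ at every state (their Assumption 3.7). Their Theorem 4.5 states that a network in $\mathbb K$ with gap at most $\delta$ satisfies
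$$\omega(x_k)\le\max\{\beta(\omega(x_0),k),\tilde\nu(\gamma,\delta)\},\qquad \lim_{\gamma\to1}\lim_{\delta\to0}\tilde\nu(\gamma,\delta)=0,$$
with $\beta\in\mathcal{KL}$. This property is called uniform practical asymptotic stability (UPAS). The iterated limit leaves open that the tolerable gap shrinks to zero as $\gamma\to1$.

We strengthen this theorem by two arguments. The first converts the averaged gap into a pointwise bound on a *finite-horizon* cost, with a horizon independent of $\gamma$. This gives the joint limit and the sharp rates. The second shows that the optimal value functions are equicontinuous in the state, uniformly in $\gamma$. An action that is good at one state is then good at all nearby states, so the policy only has to be good at finitely many sampled states.

Section 2 fixes notation, and Section 3 sets up the RL problem. Section 4 contains the stability theorems and the lower bounds. Section 5 discusses their limitations. All proofs are in the appendix.

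## 2 Preliminaries and Notation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for the open ball, and $s_+:=\max\{s,0\}$. The comparison classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. For compact $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$, the spaces $\mathcal C(\mathcal X)$ and $\mathcal C(\mathcal X,\mathcal U)$ of continuous functions carry the supremum norm. The set of all Borel maps $\mathcal X\to\mathcal U$ is $\mathbb M$.

### 2.2 Preliminaries

**Definition 2.1 (Admissible Initial Distribution).** *A Borel probability measure $\mu$ on $\mathcal X$ is admissible if its support is $\mathcal X$. We set*
$$\mathfrak m(r):=\inf_{x\in\mathcal X}\mu(\mathbb B(x,r)).$$

Covering $\mathcal X$ by finitely many balls of radius $r/2$ shows that $\mathfrak m(r)>0$ for $r>0$.

**Remark.** A positive density, as used in dPS, is admissible provided that nonempty relatively open subsets of $\mathcal X$ have positive volume. This proviso is implicit there, since otherwise the objective can ignore a part of $\mathcal X$.

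**Definition 2.2 (Quantizer).** *Given $h>0$, partition $\mathcal X$ into finitely many Borel cells $\mathcal X_i$ of diameter at most $h$ with $\mu(\mathcal X_i)\ge\mathfrak m(h/4)$. A quantizer of resolution $h$ is a map $q$ that sends each $\mathcal X_i$ to a representative $y_i\in\mathcal X_i$. It is a random quantizer if each $y_i$ has law $\mu(\,\cdot\mid\mathcal X_i)$.*

The Voronoi cells of a maximal $h/2$-separated subset of $\mathcal X$ form such a partition. The representatives are drawn once and need not be independent. For a uniform distribution on a cube, a regular grid with one random offset is an example.

## 3 Discrete-Time Reinforcement Learning

### 3.1 System Definition

The plant is
$$x_{k+1}=g(x_k,u_k,w_k),\tag{1}$$
where the $w_k$ are independent and identically distributed in a set $\mathcal W$. If $\mathcal W$ is a singleton, the plant is deterministic and all expectations along solutions can be dropped.

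**Assumption 3.1.** *The sets $\mathcal X,\mathcal U,\mathcal W$ are compact subsets of Euclidean spaces. The map $g\colon\mathcal X\times\mathcal U\times\mathcal W\to\mathcal X$ and the reward $R\colon\mathcal X\times\mathcal U\to\mathbb R$ are continuous. The initial distribution $\mu$ is admissible.*

The target is the nonempty zero set $\mathcal A$ of a continuous function $\omega\colon\mathcal X\to\mathbb R_{\ge0}$. We use the stage cost $\ell:=\overline R_{\mathcal A}-R$, where $\overline R_{\mathcal A}:=\max_{\mathcal A\times\mathcal U}R$. We also write $Pf(x,u):=\mathbb E f(g(x,u,w_0))$.

### 3.2 Reinforcement Learning Formulation

For $\gamma\in(0,1)$ and $\kappa\in\mathbb M$, let
$$V^\kappa_\gamma(x):=\mathbb E\sum_{k\ge0}\gamma^k\ell(x_k,\kappa(x_k)),\qquad V^*_\gamma(x):=\inf_{\kappa\in\mathbb M}V_\gamma^\kappa(x),$$
where $x_0=x$ and $u_k=\kappa(x_k)$ in (1). Our value functions are thus costs. The expected return is $\mathcal J_\gamma(\kappa)=\overline R_{\mathcal A}/(1-\gamma)-\int V^\kappa_\gamma\,d\mu$.

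**Definition 3.1 (Near-Optimal Feedback Law).** *A law $\kappa\in\mathbb K\subset\mathbb M$ is $\delta$-optimal in $\mathbb K$ if $\mathcal J_\gamma(\kappa)\ge\sup_{\mathbb K}\mathcal J_\gamma-\delta$.*

We use the following standard facts. The operator $T_\gamma f:=\min_u\{\ell+\gamma Pf\}(\cdot,u)$ is a monotone contraction of $\mathcal C(\mathcal X)$. A continuous function on $\mathcal X\times\mathcal U$ has a Borel minimizing selector (Bertsekas & Shreve, 1978, Proposition 7.33). Hence $V^*_\gamma$ is the unique fixed point of $T_\gamma$, and $V^*_\gamma=V_\gamma^{\kappa^*}$ for some $\kappa^*\in\mathbb M$.

### 3.3 Properties of the Optimal Value Function

The next conditions follow Grimm et al. (2005) and Postoyan et al. (2017). Stochastic versions are due to Moldenhauer et al. (2025).

**Assumption 3.2 (Control Properties).** *The cost $\ell$ is nonnegative, and there exist $\underline\alpha,\overline\alpha\in\mathcal K$ and a continuous $D\colon\mathcal X\to\mathbb R_{\ge0}$ with the following properties.*

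*(i) **Detectability:** $\underline\alpha(\omega(x))+PD(x,u)\le\ell(x,u)+D(x)$ for all $(x,u)$.*

*(ii) **Cost Controllability:** $V^*_\gamma+D\le\overline V:=\overline\alpha\circ\omega$ for all $\gamma\in(0,1)$.*

**Remark.** Assumption 3.6 of dPS implies Assumption 3.2 with $D=0$. Item (i) also admits rewards that penalize only an output. Item (ii) does not ask for a continuous stabilizing law. For a deterministic plant, it can be checked with open-loop inputs.

The *Bellman gap* of an action is $G_\gamma:=\ell+\gamma PV^*_\gamma-V^*_\gamma\ge0$. It is regular even when the optimal law is not.

**Lemma 3.3 (Regularity Uniform in the Discount Factor).** *Suppose Assumptions 3.1 and 3.2 hold. Then $\{V^*_\gamma\}_{\gamma\in(0,1)}$ and $\{G_\gamma\}_{\gamma\in(0,1)}$ are uniformly equicontinuous on $\mathcal X$ and $\mathcal X\times\mathcal U$, respectively.*

Moldenhauer et al. (2025, Assumption 10) impose such equicontinuity as a hypothesis in their more general setting.

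## 4 Approximate Solution

Throughout this section, $\beta\in\mathcal{KL}$ is the function defined in (8). It depends only on $\underline\alpha$, $\overline\alpha$, and $\max\omega$.

### 4.1 Compact Classes of Feedback Laws

Only the part of the cost that exceeds the bound in Assumption 3.2(ii) matters for stability.

**Definition 4.1 (Excess Cost).** *The excess cost of $\kappa\in\mathbb M$ is $\Delta_\gamma(\kappa):=\int(V^\kappa_\gamma+D-\overline V)_+\,d\mu$.*

**Lemma 4.1 (Excess Cost of Near-Optimal Laws).** *Suppose $\mathbb K\subset\mathbb M$ contains a law $\kappa^\circ$ with $V_\gamma^{\kappa^\circ}+D\le\overline V$ and $V^{\kappa^\circ}_\gamma\le V^\kappa_\gamma$ for all $\kappa\in\mathbb K$. Then every $\kappa$ that is $\delta$-optimal in $\mathbb K$ satisfies $\Delta_\gamma(\kappa)\le\delta$.*

The lemma applies to $\mathbb K=\mathbb M$ under Assumptions 3.1 and 3.2. It also applies to every class that satisfies Assumptions 3.6 and 3.7 of dPS.

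**Theorem 4.2 (UPAS with a Joint Limit).** *Suppose Assumptions 3.1 and 3.2 hold, and let $\mathbb K\subset\mathcal C(\mathcal X,\mathcal U)$ be compact. Then there exists $\nu\in\mathcal K$ such that, for all $\gamma\in(0,1)$, $\delta\ge0$, $\kappa\in\mathbb K$ with $\Delta_\gamma(\kappa)\le\delta$, and $x_0\in\mathcal X$, the closed-loop solution satisfies*
$$\mathbb E\,\omega(x_k)\le\max\{\beta(\omega(x_0),k),\ \nu(1-\gamma+\delta)\}\qquad\forall k\in\mathbb N.\tag{2}$$

**Corollary 4.2.1.** *Theorem 4.5 of dPS holds with $\tilde\nu(\gamma,\delta)=\nu(1-\gamma+\delta)$, and it holds for every law that is $\delta$-optimal in $\mathbb K$. In particular, $\tilde\nu(\gamma,\delta)\to0$ along every path $(\gamma,\delta)\to(1,0)$.*

For a prescribed accuracy, one tolerance on the expected return therefore works for all $\gamma$ close to one. Compactness of $\mathbb K$ cannot be omitted.

**Example 1.** Let $\mathcal X=\mathcal U$ be the closed unit ball of $\mathbb R^n$, with $\mu$ uniform, $x_{k+1}=u_k$, $\omega(x)=|x|$, and $\ell=|x|^a$. The zero law is optimal and $V^*_\gamma=|x|^a$. For $0<r\le|\bar x|\le 1$, consider
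$$\kappa(x):=\bar x\,(1-2|x-\bar x|/r)_+ .$$
This law is $(2|\bar x|/r)$-Lipschitz and has $\bar x$ as an equilibrium. Since $|\kappa(x)-\bar x|\ge\min\{r,2|x-\bar x|\}$, we have $x_{k+1}\neq0$ only if $|x_0-\bar x|<2^{-k-1}r$. The gap of $\kappa$ is thus at most
$$|\bar x|^a\sum_{k\ge0}(2^{-k-1}r)^n\le|\bar x|^ar^n$$
for every $\gamma$. It vanishes as $r\to0$, while the equilibrium stays at $\bar x$.

### 4.2 Arbitrary Feedback Laws

In some problems no continuous law is stabilizing, however small its gap.

**Example 2.** Let $\mathcal X\subset\mathbb C$ be the unit circle, with $\mu$ uniform, $\mathcal U=[-1,1]$, and $x_{k+1}=e^{iu_k}x_k$. Let $\omega$ be the arc distance to $1$, and let $\ell=\omega^2$. Moving along the shorter arc gives $V^*_\gamma\le4\omega^2$, so Assumption 3.2 holds. Under a continuous law, each iterate of the closed-loop map is homotopic to the identity and hence surjective. For every $k$, some solution therefore has $\omega(x_k)=\pi$. This is the classical obstruction discussed by Sontag (1999).

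Networks nevertheless reach arbitrarily small gaps in such problems. This follows from a standard use of Lusin's theorem; see Pradhan & Yüksel (2024) for related results on diffusions.

**Lemma 4.3 (Near-Optimality of Networks).** *Suppose Assumption 3.1 holds and $\mathcal U$ is convex, with Euclidean projection $\Pi$. Let $\mathcal N$ be dense in $\mathcal C(\mathcal X,\mathbb R^m)$. Then, for all $\gamma\in(0,1)$ and $\delta>0$, there is $f\in\mathcal N$ such that $\Pi\circ f$ is $\delta$-optimal in $\mathbb M$.*

For instance, ReLU or tanh networks of width $n+m+2$ and arbitrary depth are dense (Kidger & Lyons, 2020, Theorem 3.2).

We now deploy a trained law $\kappa$ behind a quantizer of resolution $h$:
$$u_k=\kappa(q(\hat x_k)),\qquad \hat x_k\in\mathcal X,\quad|\hat x_k-x_k|\le h.\tag{3}$$
The measurement $\hat x_k$ may be any Borel function of $w_0,\dots,w_{k-1}$. It may be chosen adversarially with knowledge of $q$ and $x_0$.

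**Theorem 4.4 (UPAS without Assumptions on the Policy Class).** *Suppose Assumptions 3.1 and 3.2 hold. Then there exists $\nu\in\mathcal K$ with the following property. Let $\gamma,\varepsilon\in(0,1)$, $\delta\ge0$, and $h>0$. Let $\kappa$ be $\delta$-optimal in $\mathbb M$, and let $q$ be a random quantizer of resolution $h$. With probability at least $1-\varepsilon$ over $q$, all solutions of (1) and (3), from all $x_0\in\mathcal X$, satisfy*
$$\mathbb E\,\omega(x_k)\le\max\Big\{\beta(\omega(x_0),k),\ \nu\Big(1-\gamma+h+\frac{\delta}{\varepsilon\,\mathfrak m(h/4)}\Big)\Big\}\qquad\forall k\in\mathbb N.\tag{4}$$
*The expectation is over the $w_k$ only.*

If $h$ and $\varepsilon$ tend to zero slowly enough with $\delta$, the ultimate bound and the failure probability vanish as $(\gamma,\delta)\to(1,0)$. Training is unchanged, and the quantizer uses neither $g$ nor $R$. The randomness can be replaced by a plurality vote.

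**Corollary 4.4.1.** *In Theorem 4.4, partition $\mathcal U$ into $M$ Borel sets $\mathcal U_j$ of diameter at most $h$. For each $i$, let $j(i)$ maximize $\mu(\mathcal X_i\cap\kappa^{-1}(\mathcal U_j))$, and take any $y_i\in\mathcal X_i\cap\kappa^{-1}(\mathcal U_{j(i)})$. Then (4) holds for this quantizer with $1/\varepsilon$ replaced by $M$.*

**Remark.** Random grids were used in dynamic programming by Rust (1997). That a continuous Lyapunov function makes a discontinuous discrete-time feedback robust is known from Kellett & Teel (2004). Here quantization has a different purpose: it turns an averaged guarantee for a given law into a uniform one.

### 4.3 Sharp Rates

**Assumption 4.5 (Power-Law Bounds).** *The function $\omega$ is Lipschitz. There are $a\ge1$, $b\in(0,a]$, $B\ge1$, and $c_\mu,d>0$ such that $\underline\alpha(s)=s^a$, $\overline\alpha(s)=Bs^b$, and $\mathfrak m(r)\ge c_\mu r^d$ for $r\in(0,1]$.*

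A positive continuous density on a convex body has $d=n$. We say that $\kappa\in\mathbb M$ has an *$L$-Lipschitz closed loop* if $x\mapsto g(x,\kappa(x),w)$ is $L$-Lipschitz for each $w$. Write $\Omega_k:=(\mathbb E\,\omega(x_k)^a)^{1/a}$, which equals $\omega(x_k)$ for a deterministic plant.

**Theorem 4.6 (Explicit Ultimate Bounds).** *Suppose Assumptions 3.1, 3.2, and 4.5 hold. Fix $L\ge2$ and $\gamma_0\in(1-1/B,1)$. There exist $C>0$ and $\rho\in(0,1)$, independent of $\gamma,\delta,\kappa,h,\varepsilon$, such that the following hold for all $x_0\in\mathcal X$, $k\in\mathbb N$, and $\delta\in(0,\frac12]$.*

*(i) Let $b=a$ and $\gamma\in[\gamma_0,1)$. If $\kappa$ has an $L$-Lipschitz closed loop and $\Delta_\gamma(\kappa)\le\delta$, then*
$$\Omega_k\le C\max\{\rho^k\omega(x_0),\ \delta^{1/(a+d)}\}.$$

*(ii) Let $b<a$, $\lambda:=a(a-b)/b$, and $\gamma\in(0,1)$. If $\kappa$ has an $L$-Lipschitz closed loop and $\Delta_\gamma(\kappa)\le\delta$, then*
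$$\Omega_k\le C\max\Big\{\min\{\omega(x_0)^{b/a},(k+1)^{-1/\lambda}\},\ \Big(1-\gamma+\frac1{\log(1/\delta)}\Big)^{1/\lambda}\Big\}.$$

*(iii) Let $b=a$, $D=0$, $\gamma\in[\gamma_0,1)$, and $h\le1$. Suppose $g(\cdot,u,w)$ and $\ell(\cdot,u)^{1/a}$ are $L$-Lipschitz for all $u,w$. In the setting of Theorem 4.4, with probability at least $1-\varepsilon$, all solutions satisfy*
$$\Omega_k\le C\max\{\rho^k\omega(x_0),\ h,\ (\delta/(\varepsilon h^d))^{1/a}\}.$$

In (i), discounting contributes nothing to the ultimate bound. For exactly optimal laws, the threshold $1-1/B$ is known (Postoyan et al., 2017; Granzotto et al., 2026, Lemma 3). In (ii), the gap acts like a second discount, with effective horizon $\log(1/\delta)$. In (iii), the choice $h=(\delta/\varepsilon)^{1/(a+d)}$ recovers the exponent of (i) for any measurable law. In Example 2 it gives an ultimate bound of order $(\delta/\varepsilon)^{1/3}$ for all $\gamma\ge0.8$.

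**Theorem 4.7 (Sharpness).** *Let $a\ge1$. In each item below there is a deterministic problem satisfying Assumptions 3.1, 3.2, and 4.5 with $D=0$. The stated laws have closed loops with a common Lipschitz constant, and optimality is meant in $\mathbb M$.*

*(i) For $b=a$ and each $d=n\ge1$: for all $\gamma$ and all $\delta\in(0,1]$, some $\delta$-optimal law has an equilibrium with $\omega=\delta^{1/(a+d)}$.*

*(ii) For each $b\in(0,a)$: there is $c>0$ such that, for all $\gamma$ and all sufficiently small $\delta>0$, some constant $\delta$-optimal law has a solution with $\limsup_k\omega(x_k)\ge c\,(\log(1/\delta))^{-1/\lambda}$.*

*(iii) For each $b\in(0,a)$: along a sequence $\gamma_j\to1$, some continuous, exactly optimal law has a solution with $\limsup_k\omega(x_k)\ge\frac14(1-\gamma_j)^{1/\lambda}$.*

*The problems in (i) and (ii) also satisfy Assumptions 3.1, 3.6, and 3.7 of dPS, with $\mathbb K$ the set of $2$-Lipschitz laws.*

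Thus no term in the ultimate bounds of Theorem 4.6(i)–(ii) can be replaced by one of smaller order. When $b<a$, guaranteeing accuracy $s$ can require a gap as small as $\exp(-c's^{-\lambda})$. Quantization does not avoid this, because it leaves constant laws unchanged.

## 5 Conclusion

A small gap in the expected return certifies practical asymptotic stability, with a tolerance that does not deteriorate as $\gamma\to1$. For a compact policy class this holds for the policy itself. For any other policy it holds after quantizing the measurement.

Several limitations remain. We do not show that a given training algorithm reaches a small gap. The state space is compact, and Assumption 3.2(ii) excludes noise that forces a positive long-run average cost. Moldenhauer et al. (2025) allow both unbounded states and such noise, under statewise errors. For quantized measurable laws with $b<a$, we have convergence and a lower bound, but not the exact rate.

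## A Proofs of the Qualitative Results

Along a solution, write $z_k:=\mathbb E\,\underline\alpha(\omega(x_k))$. Let $\bar\omega:=\max\omega$, which we may assume is positive. Assumption 3.2(i) and $D\ge0$ give $\underline\alpha\circ\omega\le\ell+D-\gamma PD$. Telescoping along the closed loop of any $\kappa\in\mathbb M$ yields
$$\sum_{k\ge0}\gamma^kz_k\le V^\kappa_\gamma(x_0)+D(x_0).\tag{5}$$

### A.1 A Comparison Lemma

**Lemma A.1.** *Let $\varphi\in\mathcal K$ be concave with $\varphi(s)\ge s$, and let $\psi:=\varphi^{-1}$. Let $\gamma\in(0,1)$, $\eta\ge0$, and $v>0$ satisfy*
$$4(1-\gamma)v+2\eta\le\psi(v).\tag{6}$$
*Let $S_k,z_k\ge0$, $0\le k\le N$, satisfy $S_k\le\varphi(z_k)+\eta$ for $k\le N$ and $\gamma S_{k+1}\le S_k-z_k+\eta$ for $k<N$. If $S_k>4v$ for some $k\le N$, then*
$$S_0\le2\varphi(z_0),\qquad S_{j+1}\le S_j-\tfrac12\psi(S_j/2)\quad(j<k),\qquad S_k\le2\varphi\Big(\frac{4\varphi(z_0)}{k+1}\Big).$$

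*Proof.* Since $\psi(v)\le v$, (6) gives $\gamma\ge3/4$ and $\eta\le v/2$. If $S_j<2v$, then $S_{j+1}\le\frac43\cdot\frac52v<4v$.

If $S_j=2s\ge2v$, then $z_j\ge\psi(2s-\eta)\ge\psi(s)$. By (6) and the convexity of $\psi$,
$$2(1-\gamma)s+\eta\le\frac sv\cdot\frac{\psi(v)}2\le\frac{\psi(s)}2 .$$
Hence $\gamma(S_{j+1}-S_j)\le2(1-\gamma)s+\eta-z_j\le-\psi(s)/2$, and so $S_{j+1}\le S_j-\psi(s)/2$.

The sequence therefore never leaves $[0,4v]$ after entering it. If $S_k>4v$, all earlier terms exceed $4v$, and the decrease holds for each $j<k$. From $\eta\le S_0/2$ we get $S_0\le2\varphi(z_0)$. Finally,
$$S_0\ge S_k+\tfrac k2\psi(S_k/2)\ge\tfrac{k+1}2\psi(S_k/2),$$
which gives the last claim. ∎

For the rest of Appendix A, fix $\varphi$ as in Lemma A.1 such that
$$\max\{\omega,\overline V\}\le\varphi\circ\underline\alpha\circ\omega.\tag{7}$$
To construct it, put $f(s):=\max\{r,\overline\alpha(r)\}$ with $r=\underline\alpha^{-1}(\min\{s,\underline\alpha(\bar\omega)\})$. For each $\epsilon>0$ there is $C_\epsilon$ with $f(s)\le\epsilon+C_\epsilon s$. The least concave majorant $\hat f$ of $f$ is therefore continuous, nondecreasing, and zero at zero. Take $\varphi(s):=s+\hat f(s)$, and define
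$$\beta(r,k):=\varphi\Big(2\varphi\Big(\frac{4\varphi(\underline\alpha(r))}{k+1}\Big)\Big).\tag{8}$$
By (7) and Jensen's inequality, $\mathbb E\,\omega(x_k)$ and $\mathbb E\overline V(x_k)$ are at most $\varphi(z_k)$. Whenever Lemma A.1 applies and $z_k\le S_k$, we obtain
$$\mathbb E\,\omega(x_k)\le\max\{\beta(\omega(x_0),k),\ \varphi(4v)\}.\tag{9}$$

For Theorems 4.2 and 4.4 it suffices to prove that, for each $v>0$, (9) holds for all $k$ once the argument of $\nu$ is below a threshold depending on $v$. Indeed, let $\nu_0(s)\le\bar\omega$ be the least ultimate bound valid for all instances with argument at most $s$. Then $\nu_0$ is nondecreasing and tends to zero at zero. It is dominated by the class-$\mathcal K$ function $s\mapsto s+\frac1s\int_s^{2s}\nu_0$.

### A.2 Proof of Lemma 3.3

Let $U_{\gamma,N}:=\min_{0\le k\le N}T_\gamma^k\overline V$. For fixed $N$, this is a continuous function of $(\gamma,x)$ on the compact set $[0,1]\times\mathcal X$. Since $\overline V\ge V_\gamma^*$, monotonicity gives $U_{\gamma,N}\ge V_\gamma^*$.

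Run the optimal law from $x$. By (5), some $k\le N$ satisfies $\gamma^kz_k\le\overline\alpha(\bar\omega)/(N+1)$. For this $k$, the concavity of $\varphi$ gives
$$T^k_\gamma\overline V(x)-V^*_\gamma(x)\le\gamma^k\,\mathbb E\overline V(x_k)\le\gamma^k\varphi(z_k)\le\varphi(\gamma^kz_k)\le\varphi\Big(\frac{\overline\alpha(\bar\omega)}{N+1}\Big).$$
Thus $U_{\gamma,N}(x)\to V_\gamma^*(x)$ uniformly in $(\gamma,x)$, and $V^*_\gamma(x)$ is uniformly continuous on $(0,1)\times\mathcal X$. The claim for $G_\gamma$ follows from the uniform continuity of $g$ and $\ell$. ∎

### A.3 Proofs of Lemma 4.1, Theorem 4.2, and Corollary 4.2.1

For Lemma 4.1, note that $(V^\kappa_\gamma+D-\overline V)_+\le V_\gamma^\kappa-V_\gamma^{\kappa^\circ}$. The right side integrates to at most $\delta$.

For Theorem 4.2, let $F_N(x):=\sum_{k=0}^N\gamma^kz_k$, computed along the closed loop of $\kappa$ from $x$. By (5), $\int(F_N-\overline V)_+\,d\mu\le\delta$. Hence every ball $\mathbb B(x,r)$ with $x\in\mathcal X$ contains a point $y\in\mathcal X$ with
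$$F_N(y)\le\overline V(y)+\delta/\mathfrak m(r).\tag{10}$$
Along any solution put $S_k:=\sum_{j=k}^N\gamma^{j-k}z_j$. The Markov property gives $S_k=\mathbb EF_{N-k}(x_k)$, so
$$z_k\le S_k\le\mathbb EF_N(x_k)\quad(k\le N),\qquad\gamma S_{k+1}=S_k-z_k\quad(k<N).\tag{11}$$

Fix $v>0$ and set $\eta:=\psi(v)/4$. Choose $N$ with $2\varphi\big(4\varphi(\underline\alpha(\bar\omega))/(N+1)\big)\le4v$. The function $F_N-\overline V$ is continuous in $(\gamma,\kappa,x)$ on the compact set $[0,1]\times\mathbb K\times\mathcal X$. So there is $r>0$, independent of $\gamma$ and $\kappa$, such that it changes by at most $\eta/2$ between states at distance less than $r$.

Suppose $\delta\le\eta\,\mathfrak m(r)/2$ and $1-\gamma\le\psi(v)/(8v)$. Then (6) holds, and (10) gives $F_N\le\overline V+\eta$ on all of $\mathcal X$. By (11), $S_k\le\varphi(z_k)+\eta$. Lemma A.1 now gives (9) for $k\le N$.

By the choice of $N$, the lemma also gives $z_N\le4v$ from every initial state. For $k>N$, conditioning on $x_{k-N}$ yields $z_k\le4v$, so (9) holds for all $k$. This proves the theorem. The corollary follows from the theorem and Lemma 4.1 with $D=0$. ∎

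### A.4 Proof of Lemma 4.3

Fix $N$ and $\epsilon>0$. Run an optimal law $\kappa^*$ from $x_0\sim\mu$, and let $\mu_N$ be the sum of the laws of $x_0,\dots,x_{N-1}$. By Lusin's theorem, the restriction of $\kappa^*$ to some compact set $E$ with $\mu_N(\mathcal X\setminus E)\le\epsilon$ is continuous. Extending it by Tietze's theorem and applying $\Pi$ gives $\kappa\in\mathcal C(\mathcal X,\mathcal U)$ equal to $\kappa^*$ on $E$.

With a common initial state and noise, the two closed loops have the same states and inputs before time $N$ with probability at least $1-\epsilon$. The gap of $\kappa$ is therefore at most $(\epsilon+\gamma^N)\max\ell/(1-\gamma)$. This is below $\delta/2$ for suitable $N$ and $\epsilon$.

Finally, take $f_j\in\mathcal N$ converging uniformly to $\kappa$. Then $\Pi\circ f_j\to\kappa$ uniformly, and $\mathcal J_\gamma(\Pi\circ f_j)\to\mathcal J_\gamma(\kappa)$ by dominated convergence. ∎

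### A.5 Proofs of Theorem 4.4 and Corollary 4.4.1

Since $V_\gamma^*\le V_\gamma^\kappa$, the Bellman equation for $\kappa$ gives $G_\gamma(y,\kappa(y))\le V^\kappa_\gamma(y)-V^*_\gamma(y)$. Hence
$$\int G_\gamma(y,\kappa(y))\,d\mu(y)\le\delta.\tag{12}$$
For a random quantizer, the nonnegative sum $\sum_iG_\gamma(y_i,\kappa(y_i))$ thus has mean at most $\delta/\mathfrak m(h/4)$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$G_\gamma(y_i,\kappa(y_i))\le\eta_0:=\frac{\delta}{\varepsilon\,\mathfrak m(h/4)}\qquad\text{for all }i.\tag{13}$$
In the corollary, the set $\mathcal X_i\cap\kappa^{-1}(\mathcal U_{j(i)})$ has measure at least $\mathfrak m(h/4)/M$. By (12), it contains a point $y$ with $G_\gamma(y,\kappa(y))\le\eta_0:=M\delta/\mathfrak m(h/4)$.

In both cases, for every pair $(x_k,u_k)$ allowed by (3) there is $(y,u')$ with
$$|x_k-y|\le2h,\qquad|u_k-u'|\le h,\qquad G_\gamma(y,u')\le\eta_0 .$$

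Fix $v>0$ and set $\eta:=\psi(v)/4$. By Lemma 3.3, if $1-\gamma+h+\eta_0$ is below a threshold depending only on $v$, then (6) holds and $G_\gamma(x_k,u_k)\le\eta$ for all $k$.

Following Grimm et al. (2005) and Postoyan et al. (2017), take $Y:=V^*_\gamma+D$ as a Lyapunov function. By (5) and Assumption 3.2, $\underline\alpha\circ\omega\le Y\le\overline V$ and
$$\gamma PY\le\gamma PV^*_\gamma+PD\le Y-\underline\alpha\circ\omega+G_\gamma .$$
Put $S_k:=\mathbb EY(x_k)$. Since $(x_k,u_k)$ is independent of $w_k$,
$$z_k\le S_k\le\varphi(z_k),\qquad\gamma S_{k+1}\le S_k-z_k+\eta .$$
Lemma A.1 applies for every $N$ and gives (9). ∎

## B Proof of Theorem 4.6

Here $C$ denotes constants, changing from line to line, that do not depend on $\gamma,\delta,\kappa,h,\varepsilon,x_0,k$. Note that $z_k=\Omega_k^a$.

For (i) and (ii), relations (10) and (11) remain valid, because they hold for every Borel law with $\Delta_\gamma(\kappa)\le\delta$. Two solutions driven by the same noise satisfy $|x_k-y_k|\le L^k|x_0-y_0|$. By Minkowski's inequality, $F_N^{1/a}$ is Lipschitz with constant $\operatorname{Lip}(\omega)L^{N+1}$. Combining this with (10) gives, for all $x$, $N$, and $r\in(0,1]$,
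$$F_N(x)^{1/a}\le B^{1/a}\omega(x)^{b/a}+C\big(r^{b/a}+(\delta/r^d)^{1/a}+L^Nr\big),\tag{14}$$
where $C$ is independent of $N$ and $r$.

**(i)** Choose $B'>B$ with $\rho_0:=(1-1/B')/\gamma_0<1$, and then $N\ge1$ with $B'\rho_0^N\le\frac12$. With $r:=\delta^{1/(a+d)}$, (14) gives $F_N\le B'\omega^a+Cr^a$.

By (11), $S_k\le B'z_k+Cr^a$, and therefore $S_{k+1}\le\rho_0S_k+Cr^a$. Hence $z_k\le B'\rho_0^kz_0+Cr^a$ for $k\le N$, from every initial state. By the Markov property,
$$z_{j+k}\le B'\rho_0^kz_j+Cr^a\qquad(j\in\mathbb N,\ k\le N).$$
In particular $z_{j+N}\le\frac12z_j+Cr^a$. Iterating gives $z_k\le B'2^{-\lfloor k/N\rfloor}z_0+Cr^a$ for all $k$. Taking $a$-th roots proves (i).

**(ii)** Set $\zeta:=1-\gamma+1/\log(1/\delta)$ and $\sigma:=a/b-1$, so that $a\sigma=\lambda$. Since $\Omega_k\le\bar\omega$, we may assume that $\zeta$ is small. Take
$$r:=\delta^{1/(2d)},\qquad N:=\Big\lfloor\frac{\log(1/r)}{2\log L}\Big\rfloor .$$
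Then $L^Nr\le r^{1/2}$ and $1/(N+1)\le C\zeta$. By (14), $F_N\le2^aB\omega^b+\eta$, where $\eta=C\delta^\theta\le Ce^{-\theta/\zeta}$ for a fixed $\theta>0$.

We apply Lemma A.1 with $\varphi(s):=s+2^aBs^{b/a}$. By (11) and Jensen's inequality, $S_k\le\varphi(z_k)+\eta$. All $S_k$ lie in a fixed interval $[0,\bar S]$ with $\bar S\ge1$. On this interval $\psi(s)\ge c_1s^{1+\sigma}$ for some $c_1>0$.

Put $v:=(8\zeta/c_1)^{1/\sigma}$. For small $\zeta$ we have $v\le1$, $\psi(v)\ge8\zeta v$, and $2\eta\le4\zeta v$. Thus (6) holds.

Suppose $k\le N$ and $S_k>4v$. Lemma A.1 gives $S_0\le C\omega(x_0)^b$ and $S_{j+1}\le S_j(1-c_2S_j^\sigma)$ for $j<k$, with a fixed $c_2>0$. Since $(1-t)^{-\sigma}\ge1+\sigma t$ on $[0,1)$, we get $S_{j+1}^{-\sigma}\ge S_j^{-\sigma}+\sigma c_2$. Consequently
$$z_k\le\max\big\{4v,\ C\min\{\omega(x_0)^b,(k+1)^{-1/\sigma}\}\big\}\qquad(k\le N).$$
At $k=N$ this is at most $C\zeta^{1/\sigma}$ for every initial state. Conditioning on $x_{k-N}$ extends that bound to all $k>N$. Taking $a$-th roots proves (ii).

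**(iii)** Write $V:=V^*_\gamma$ and $Q:=\ell+\gamma PV$. Then $\omega^a\le V\le\overline V=B\omega^a\le B\ell$. Along the optimal law, $\gamma PV=V-\ell\le(1-1/B)V$, and therefore
$$V(x)\le T^N_\gamma\overline V(x)\le V(x)+\gamma^N\mathbb E\overline V(x_N)\le\big(1+B(1-1/B)^N\big)V(x).$$
Choose $\theta>1$ with $\theta^4-1/B<\gamma_0$, and then $N$ with $1+B(1-1/B)^N\le\theta$. The function $Q_N:=\ell+\gamma PT_\gamma^N\overline V$ satisfies $Q\le Q_N\le\theta Q$.

If $f\ge0$ and $f^{1/a}$ is $L_f$-Lipschitz, Minkowski's inequality shows that $(\ell+\gamma Pf)(\cdot,u)^{1/a}$ is $L(1+L_f)$-Lipschitz for each $u$. The same then holds for $(T_\gamma f)^{1/a}$. By induction, $Q_N(\cdot,u)^{1/a}$ is Lipschitz uniformly in $u$ and $\gamma$. Hence
$$Q(x,u)\le\theta Q_N(y,u)+C|x-y|^a\le\theta^2Q(y,u)+C|x-y|^a .$$
Exchanging $x$ and $y$ and minimizing over $u$ gives $V(y)\le\theta^2V(x)+C|x-y|^a$.

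On the event (13), take $x=x_k$, $y=q(\hat x_k)$, and $u=\kappa(y)$. Then $|x-y|\le2h$ and $Q(y,u)\le V(y)+\eta_0$, so
$$\gamma PV(x,u)=Q(x,u)-\ell(x,u)\le(\theta^4-1/B)V(x)+C(h^a+\eta_0).$$
Thus $\mathbb EV(x_{k+1})\le\rho_1\mathbb EV(x_k)+C(h^a+\eta_0)$ with $\rho_1:=(\theta^4-1/B)/\gamma_0<1$. Iterating, and using $\omega^a\le V\le B\omega^a$ and $\eta_0\le C\delta/(\varepsilon h^d)$, proves (iii). ∎

## C Proof of Theorem 4.7

In each construction the reward is $R=-\ell$, so $\overline R_{\mathcal A}=0$.

**(i)** Use Example 1 with $r=|\bar x|=\delta^{1/(a+n)}$. The law there is $2$-Lipschitz and $\delta$-optimal. The zero law serves both as the baseline and as the pointwise optimal law required by dPS.

### C.1 An Oscillator with Rare Excursions

Parts (ii) and (iii) use a map whose orbits stay close to the target for a long time and then make a short excursion. Write points of the closed unit disc $\mathbb D$ as $\xi=pe^{2\pi it}$, and let $\|t\|$ be the distance from $t$ to $\mathbb Z$. Put
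$$\tau=\tau(p):=p^{-\lambda}\ge1,\qquad\chi=\chi(p):=2^{-1-\tau(p)}\le\tfrac14,\qquad\chi(0):=0 .$$
Define $\Theta\colon\mathbb D\to\mathbb D$ and $H\colon\mathbb D\to[0,2]$ by
$$\Theta:(p,t)\mapsto\big(p,\ t+\max\{\|t\|/2,\chi(p)\}\big),\qquad H(\xi):=p^{a/b}+p\|t\| .$$
The function $\chi$ is Lipschitz on $[0,1]$, and $|\xi-\xi'|$ is comparable to $|p-p'|+\min\{p,p'\}\|t-t'\|$. Hence $\Theta$ and $H$ are Lipschitz. Since $a^2/b=a+\lambda$, we also have
$$H^b\ge p^a,\qquad p^a/\tau\le H^a\le2^ap^a(1/\tau+\|t\|).\tag{15}$$

**Lemma C.1.** *Let $C_0:=5\cdot2^a$. Every orbit $\xi_k$ of $\Theta$ with radius $p>0$ satisfies*
$$\sum_{k<K}H(\xi_k)^a\le C_0p^a(1+K/\tau)\quad\forall K\in\mathbb N,\qquad\limsup_kH(\xi_k)\ge p/4 .$$

*Proof.* The lifted phase $t_k\in\mathbb R$ increases by steps in $[\chi,\frac14]$. It therefore visits $[\frac14,\frac12]+\mathbb Z$ infinitely often, which proves the second claim.

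Call $\{k:t_k\in[j,j+1)\}$, for $j\in\mathbb Z$, a lap. Within $[j,j+\frac12]$, successive values of $\|t_k\|$ grow by a factor of at least $3/2$. Within $(j+\frac12,j+1)$, they shrink by a factor of at least $2$. So $\|t_k\|$ sums to at most $\frac32+1=\frac52$ over a lap.

A step of size $\|t\|/2$ cannot reach the next integer. Each lap after the first thus begins at an index $k$ with $t_k\in[j,j+\chi)$. By induction $t_{k+i}-j<2^i\chi$, so the lap contains at least $\tau$ indices. The first $K$ indices therefore meet at most $2+K/\tau$ laps. By (15), the sum is at most $2^ap^a\big(K/\tau+\frac52(2+K/\tau)\big)$, which proves the first claim. ∎

### C.2 Proof of (ii)

Let $\mathcal X=\mathbb D\times[0,1]$ with $\mu$ uniform, so that $d=3$, and let $\mathcal U=[0,1]$. Define
$$\xi_{k+1}=\Theta(\xi_k),\qquad y_{k+1}=\min\{1,\ 2y_k+(\chi(p)-u_k)_+\},$$
$$\omega(\xi,y)=(1-y)H(\xi),\qquad\ell=\omega^a .$$
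Both $g$ and $\omega$ are Lipschitz. The input does not affect $\xi_k$, and $u\equiv0$ maximizes every $y_k$. The zero law is therefore optimal from every state, for every $\gamma$.

Under this law, $y_k$ is nondecreasing and $y_k\ge\min\{1,2^{k-1}\chi\}$ for $k\ge1$. So the cost is nonzero only during the first $\lceil\tau+2\rceil\le4\tau$ steps. Lemma C.1 and (15) give
$$V^*_\gamma(\xi,y)\le5C_0(1-y)^ap^a\le5C_0\,\omega(\xi,y)^b .$$
For $p=0$ the cost is zero. This verifies our assumptions and those of dPS.

Now let $V^u$ be the cost of the constant law $u\in(0,\frac14]$. Let $y^u_k$ be its solution from $y+u\le1$, and let $y^0_k$ be the optimal solution from $y$. We claim that $y_k^u\ge\min\{1,y_k^0+u\}$ for all $k$. This follows by induction, because the value $1$ is absorbing and
$$2(y_k^0+u)+(\chi-u)_+\ge2y_k^0+\chi+u .$$
Hence $V^u(\xi,y+u)\le V_\gamma^*(\xi,y)$ for $y\in[0,1-u]$.

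Any solution satisfies $y_k\ge\min\{1,2^ky_0\}$, so $V^u(\xi,y)\le2^a(1+\log_2(1/y))$ for $y>0$. For each $\xi$ we conclude that
$$\int_0^1(V^u-V^*_\gamma)(\xi,y)\,dy\le\int_0^uV^u(\xi,y)\,dy\le C_1\sqrt u,$$
where $C_1$ depends only on $a$.

For small $\delta$, the constant law $u:=(\delta/C_1)^2$ is thus $\delta$-optimal for every $\gamma$. Let $p:=(\log_2(1/u)-1)^{-1/\lambda}$, so that $\chi(p)=u$. A solution that starts at radius $p$ with $y_0=0$ has $y_k=0$ for all $k$. By Lemma C.1,
$$\limsup_k\omega(x_k)\ge p/4\ge c\,(\log(1/\delta))^{-1/\lambda}.\qquad∎$$

### C.3 Proof of (iii)

Let $\Lambda:=4C_0$. Let $\mathcal X\subset\mathbb D$ consist of the origin and the annuli
$$\mathcal R_i:=\{\xi:\Lambda^{2i}\le\tau(|\xi|)\le\Lambda^{2i+1}\},\qquad i\in\mathbb N,$$
with $\mu$ the normalized area. The annuli are geometrically scaled copies of $\mathcal R_0$, so $\mu(\mathbb B(0,r))\ge cr^2$ for $r\le1$. If $r\ge2|\xi|$, the ball $\mathbb B(\xi,r)$ contains $\mathbb B(0,r/2)$. If $r<2|\xi|$, the annulus containing $\xi$ has width at least a fixed multiple of $r$. In both cases the measure bound in Assumption 4.5 holds with $d=2$.

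Take $\mathcal U=\{0,1\}$ and
$$\xi_{k+1}=(1-u_k)\Theta(\xi_k),\qquad\omega=H,\qquad\ell=H^a+2C_0p^au .$$
The input $u=1$ stops the oscillation at a price. Stopping at once gives $V_\gamma^*\le H^a+2C_0p^a\le(2^a+2C_0)H^b$, so all assumptions hold.

For $j\ge1$, let $\gamma=\gamma_j:=1-\Lambda^{-2j}$. Let $\kappa_j$ equal $1$ on $\mathcal R_i$ for $i<j$, and $0$ elsewhere. This law is continuous. If $\kappa_j(\xi)=0$ and $\kappa_j(\xi')=1$, then $|\Theta(\xi)|=|\xi|\le|\xi-\xi'|/(\Lambda^{1/\lambda}-1)$. The closed loops are therefore Lipschitz uniformly in $j$.

We check that $V^{\kappa_j}_\gamma$ is a fixed point of $T_\gamma$. This is clear at the origin.

On $\mathcal R_i$ with $i\ge j$, we have $(1-\gamma)\tau\ge1$. Summation by parts and Lemma C.1 give
$$V^{\kappa_j}_\gamma(\xi)=(1-\gamma)\sum_{K\ge1}\gamma^{K-1}\sum_{k<K}H(\xi_k)^a\le C_0p^a\Big(1+\frac1{(1-\gamma)\tau}\Big)\le2C_0p^a .$$
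So stopping is no better than continuing.

On $\mathcal R_i$ with $i<j$, we have $V^{\kappa_j}_\gamma=H^a+2C_0p^a$ and $2C_0(1-\gamma)\tau\le\frac12\le\gamma$. By (15), waiting one step before stopping changes the cost by
$$\gamma H(\Theta(\xi))^a-2C_0(1-\gamma)p^a\ge p^a\big(\gamma/\tau-2C_0(1-\gamma)\big)\ge0 .$$

Thus $\kappa_j$ is optimal. The circle with $\tau(p)=\Lambda^{2j}$ lies in $\mathcal R_j$ and has radius $p=(1-\gamma_j)^{1/\lambda}$. Solutions on it never stop, and Lemma C.1 gives $\limsup_k\omega(\xi_k)\ge p/4$. ∎
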